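# The Online Connected Facility Location Problem Has Competitive Ratio (1/2 + o(1)) log₂(n/M)

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the competitive ratio of the metric Online Connected Facility Location problem (OCFL), including its leading constant. For $n$ clients and cost scaling factor $M\ge1$, let $L=\log_2(n/M+4)$. We give a deterministic polynomial-time algorithm with ratio $\frac12L+\mathrm O(L^{3/4})$ that does not need to know $n$. If $n$ is known, a randomized variant has ratio $\frac12L+\mathrm O(\log L)$ against an oblivious adversary. For $n>M$, no algorithm, even a randomized one, has ratio below $\frac12\log_2(n/M)$. The best previous upper bound was $\mathrm O(\log n)$. As part of the analysis we show that the greedy algorithm for the Online Steiner Tree problem is $(\frac12\log_2 n+\mathrm O(\log\log n))$-competitive, which closes the factor-two gap between the bounds of Imase and Waxman.

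**Keywords:** Online Algorithms, Competitive Analysis, Connected Facility Location, Steiner Tree, Greedy Algorithms.

## 1 Introduction

We first review the OCFL and the two online problems from which it is built. Logarithms are in base 2 unless another base is shown.

In the Online Facility Location problem (OFL), clients appear in a metric space and must be assigned on arrival to open facilities. The algorithm pays opening costs and assignment distances. Meyerson [5] introduced the problem, and Fotakis [6] showed that its competitive ratio for $n$ clients is $\Theta(\log n/\log\log n)$.

In the Online Steiner Tree problem (OST), each arriving terminal must be joined to a growing tree. Imase and Waxman [4] proved that the greedy algorithm has ratio at most $\log n+\mathrm O(1)$, and that every deterministic algorithm has ratio at least $\frac12\log n-\mathrm O(1)$. We know of no earlier work that closes this factor-two gap.

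The Online Connected Facility Location problem (OCFL) adds to the OFL the requirement that the open facilities be joined to a root by a tree, whose edges cost $M$ times their length. San Felice, Williamson and Lee [1] proposed it. They gave a randomized $\mathrm O(\log^2 n)$-competitive algorithm, which is deterministic and $\mathrm O(\log n)$-competitive when $M=1$. They later proved that the same algorithm is $\mathrm O(\log n)$-competitive for every $M$ [2]. Independently, Umboh [3] obtained a deterministic $\mathrm O(\log n)$-competitive algorithm. To our knowledge this has remained the best bound; for instance, it is the one used in recent work on algorithms with predictions [9]. It has the right order for $M=1$, but it gives neither the dependence on $M$ nor the leading constant.

**Our Contributions.** We settle both. Let $L=\log(n/M+4)$.

- There is a deterministic $(\frac12L+\mathrm O(L^{3/4}))$-competitive algorithm that does not know $n$ (Theorem 1). It is also $(\frac12\log k^*+\mathrm O(L/\log L))$-competitive on inputs that have an optimal solution with $k^*$ facilities, counting the root.
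- If $n$ is known, a randomized algorithm is $(\frac12L+\mathrm O(\log L))$-competitive against an oblivious adversary. For $M=1$ it is deterministic and does not need $n$ (Theorem 2).
- For all $n>M\ge1$, every randomized algorithm has ratio at least $\frac12\log(n/M)$, even if it knows $n$ (Theorem 3). Here, as usual, several clients may share a location.

So the deterministic and the randomized competitive ratios are both $(\frac12+o(1))\log(n/M)$ as $n/M\to\infty$. The constants hidden in the lower-order terms are absolute, but they are large and we have not optimized them.

The main new tool is a sharp bound on the greedy Steiner algorithm when the terminals lie near a tree (Lemma 2). The length of that tree gets coefficient about $\frac12\log n$, while the distances from the terminals to it get coefficient only $\mathrm O(\log\log n)$. This asymmetry lets the algorithm buy edges much earlier than the usual break-even point of $M$ clients. Client connections then become a lower-order cost, and the leading cost of the tree does not grow.

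Several ingredients come from earlier work. Keeping a virtual OFL solution, and routing the tree to a facility through a client, are ideas from [1]. Buying after enough nearby witnesses have arrived is the rent-or-buy rule of Awerbuch, Azar and Bartal [7] and Umboh [3]. Our randomized variant uses the sample-and-augment technique of Gupta, Kumar, Pál and Roughgarden [8]. Our OFL subroutine is a simple form of the trade-off between distance scales behind the bound of Fotakis [6], and we prove the version we need. The lower bound adapts the diamond graphs of [4].

## 2 Problem Definitions

The algorithm is given a finite metric space $(V,d)$, viewed as a complete graph, a set of facilities $F\subseteq V$ with opening costs $f\ge0$, a root $r\in F$ with $f(r)=0$, and a number $M\ge1$. A sequence $D$ of $n$ clients, each located at a point of $V$, arrives online.

The algorithm maintains a set $F'$ of open facilities, initially $\{r\}$, and a tree $T$ that contains $F'$. The tree may use any point of $V$. When client $j$ arrives, the algorithm may enlarge $F'$ and $T$, and it must then assign $j$ to a facility $a(j)\in F'$. Nothing is ever undone. Its cost is

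$$\mathrm{ALG}=\sum_{i\in F'}f(i)+\sum_{j\in D}d(j,a(j))+M\sum_{(u,v)\in T}d(u,v).$$

An algorithm is $\alpha$-competitive if its expected cost on every fixed input is at most $\alpha$ times the offline optimum $\mathrm{OPT}$.

## 3 Notation and Definitions

We compare with a fixed feasible offline solution and use the following notation.

- $F^*\ni r$ is its set of facilities, $k^*=|F^*|$, and $T^*$ is its tree, of length $\ell$.
- $O^*$, $C^*$ and $S^*=M\ell$ are its opening, connection and tree costs, and $Z^*=O^*+C^*+S^*$.
- $x(j)$ is a facility of $F^*$ closest to $j$, and $d^*(j)=d(j,x(j))$. Thus $\sum_jd^*(j)\le C^*$.
- $L=\log(n/M+4)\ge2$.
- $\rho_j=d(j,F')$, measured just before client $j$ is processed.
- For points $h_1,\dots,h_k$ and $h_0=r$, we write $\mathrm{greedy}(h_1,\dots,h_k)=\sum_{i=1}^k\min_{j<i}d(h_i,h_j)$.

## 4 The Online CFL Algorithm

The algorithm promotes some clients to *hubs*. Only hubs cause facilities to be opened or edges to be bought.

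Facilities are chosen by a subroutine $\mathrm{compFL}_m$, where $m\ge2$ is a parameter. It keeps a set $\hat F$ of virtual facilities, initially $\{r\}$, and handles a hub $h$ in three steps.

1. Put $\hat f(z)=0$ for $z\in\hat F$ and $\hat f(z)=f(z)$ otherwise. Let $\sigma(h)\in F$ minimize $\hat f(z)+Md(h,z)$, and let $b_h$ be the minimum value. Add $\sigma(h)$ to $\hat F$.
2. If $b_h>0$, declare $h$ *unspent*. Its *level* is the integer $i$ with $m^i\le b_h<m^{i+1}$.
3. For $z\in F$ and an integer $i$, let $U(z,i)$ be the set of unspent hubs $h'$ of level $i$ with $Md(h',z)\le m^i/4$. While some nonempty $U(z,i)$ has $\sum_{h'\in U(z,i)}b_{h'}\ge f(z)$, add $z$ to $\hat F$ and declare these hubs *spent*.

To *attach* a point that is not yet in $T$ is to add a shortest edge from it to $T$. To *promote* a client $h$, we send it to $\mathrm{compFL}_m$, attach $h$, attach $\sigma(h)$, and open $\sigma(h)$.

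It remains to choose the hubs. The algorithm runs in phases indexed by $\lambda\in\{16,32,64,\dots\}$. The $t$-th client belongs to the smallest phase $\lambda$ with $\log(t/M+4)\le\lambda^8$. The set $F'$ and the tree $T$ persist from one phase to the next.

```
F' ← {r};  T ← the tree with the single vertex r
while a new client j arrives do
    if j is the first client of a phase λ then
        start a new copy of compFL with m = λ
        pool ← ∅;  w ← ⌈M/λ^5⌉;  δ ← 1/λ^3
    if ρ_j > 0 then
        give j the class c = ⌊log ρ_j⌋ and put j in the pool
        if the pool has at least w clients of class c
                within distance δ·2^c of j (counting j) then
            remove w of them, including j; they are the group of j
            promote j
    assign j to a closest facility in F'
```
**Algorithm 1:** The deterministic algorithm.

The algorithm maintains a feasible solution, runs in polynomial time and never uses $n$.

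### 4.1 Analysis of the Subroutines

We begin with the greedy cost of points that lie near a line segment.

**Lemma 1.** *Let $h_0,\dots,h_k\in V$. Let $z_0=0$ and $z_1,\dots,z_k\in[0,p]$ take at most $\kappa$ distinct values in all. Suppose that $\varphi_0,\dots,\varphi_k\ge0$ satisfy $d(h_i,h_j)\le\varphi_i+\varphi_j+|z_i-z_j|$ for all $i,j$. Then, for every integer $q\ge1$,*

$$\sum_{i=1}^k\min_{j<i}d(h_i,h_j)\le(1+2^{1-q})\Big(1+\tfrac12\log\kappa\Big)p+(2q+2)\sum_{i=0}^k\varphi_i .$$

*Proof.* Let $g_i=\min_{j<i}|z_i-z_j|$. We first show that

$$\sum_{i=1}^k g_i\le\Big(1+\tfrac12\log\kappa\Big)p. \tag{1}$$

This is trivial if $p=0$. Otherwise, the numbers seen so far cut $[0,p]$ into at most $\kappa$ intervals of positive length. Let $\Phi=\sum_I|I|\log(p/|I|)$, summed over these intervals. Initially $\Phi=0$, and the entropy bound gives $\Phi\le p\log\kappa$ at all times.

Splitting an interval into parts of lengths $\alpha$ and $\beta$ raises $\Phi$ by $(\alpha+\beta)\mathcal H(\alpha/(\alpha+\beta))$, where $\mathcal H$ is the binary entropy function. By concavity of $\mathcal H$, this increase is at least $2\min\{\alpha,\beta\}$.

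If $z_i$ exceeds all earlier numbers, then $g_i$ is the increase of the maximum, and these terms total at most $p$. Every other nonzero $g_i$ is the shorter part of a split interval, so these terms total at most $\frac12p\log\kappa$. This proves (1).

Define the *parent* of $i\ge1$ as the largest $j<i$ with $|z_i-z_j|=g_i$. Call $i$ a right child if $z_i\ge z_j$, and a left child otherwise. Let $i_1<i_2<\cdots$ be the children of $j$ on one side. Since $j<i_s<i_{s+1}$, the choice of the parent of $i_{s+1}$ gives

$$g_{i_{s+1}}<|z_{i_{s+1}}-z_{i_s}|=|g_{i_{s+1}}-g_{i_s}|.$$

Hence $g_{i_{s+1}}<g_{i_s}/2$.

We bound the term of $i_s$ by $d(h_{i_s},h_j)$ if $s\le q$, and by $d(h_{i_s},h_{i_{s-1}})$ if $s>q$. The distances along the segment for $s>q$, if there are any, telescope to at most $g_{i_q}\le2^{1-q}g_{i_1}$. So the distances along the segment for all these children total at most $(1+2^{1-q})\sum_sg_{i_s}$.

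Each $\varphi_j$ is used at most once for $j$ itself, at most $2q$ times for its children, and at most once for its next sibling. Summing over all parents and both sides, and applying (1), proves the lemma. □

Next we pass from a segment to a tree by cutting the tree into paths in order of arrival.

**Lemma 2.** *Let $T^*$ be any tree of length $\ell$ that contains $r$. Let $h_1,\dots,h_k\in V$, let $x_1,\dots,x_k$ be vertices of $T^*$, and let $e_i=d(h_i,x_i)$. Suppose that $|\{r,x_1,\dots,x_k\}|\le\kappa$. Then, for every integer $q\ge1$,*

$$\mathrm{greedy}(h_1,\dots,h_k)\le(1+2^{1-q})\Big(1+\tfrac12\log\kappa\Big)\ell+(2q+2)\Big(\ell+2\sum_ie_i\Big). \tag{2}$$

*Proof.* Put $h_0=x_0=r$, $e_0=0$ and $P_0=\{r\}$. For $i\ge1$, follow $T^*$ from $x_i$ towards $r$ until the first vertex $y_i$ of $P_0\cup\dots\cup P_{i-1}$. Let $P_i$ be the path traversed, possibly a single vertex. Write $p_i$ for the length of $P_i$. The paths are edge-disjoint, so $\sum_ip_i\le\ell$. Let $o(i)<i$ be the least index with $y_i\in P_{o(i)}$.

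Fix $t\ge0$ and consider the sequence formed by $h_t$ followed by the points $h_i$ with $o(i)=t$, in order. Measure positions along $P_t$ from $x_t$. Give $h_t$ position $0$ and $\varphi$-value $e_t$. Give each other $h_i$ the position of $y_i$ and $\varphi$-value $e_i+p_i$. The distance hypothesis of Lemma 1 follows from the triangle inequality.

The path $P_i$ meets $P_t$ only at $y_i$, so $y_i$ is the projection of $x_i$ onto $P_t$ in the tree. Also $x_t$ is its own projection. Hence there are at most $\kappa$ distinct positions.

Apply Lemma 1 to each of these sequences. Every $i\ge1$ is a non-initial member of exactly one of them, and restricting the choice of predecessors can only increase its term. The $\varphi$-values of all the sequences total $\sum_te_t+\sum_{i}(e_i+p_i)\le\ell+2\sum_ie_i$. Summing gives (2). □

We record two cases of (2), namely $q=1$ and $q=q_\kappa:=\lceil\log(2+\log\kappa)\rceil$:

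$$\mathrm{greedy}(h_1,\dots,h_k)\le(\log\kappa+6)\,\ell+8\sum_ie_i, \tag{3}$$

$$\mathrm{greedy}(h_1,\dots,h_k)\le\Big(\tfrac12\log\kappa+2q_\kappa+4\Big)\ell+(4q_\kappa+4)\sum_ie_i. \tag{4}$$

Take an optimal Steiner tree as $T^*$ and $x_i=h_i$ in (4). This gives the following.

**Corollary 1.** *For the OST with a root and $n$ terminals, the greedy algorithm has competitive ratio at most $\frac12\log(n+1)+2\lceil\log(2+\log(n+1))\rceil+4$.*

Now consider one copy of $\mathrm{compFL}_m$. Let $H$ be the set of hubs sent to it, and let $k=|H|$. Define

$$X=M\sum_{h\in H}d^*(h),\qquad Y=\sum_{z\in\hat F}f(z)+M\sum_{h\in H}d(h,\sigma(h)),\qquad A=M\sum_{h\in H}\rho_h .$$

**Lemma 3.** $Y\le8mX+(5\log_m(k+1)+16)\,O^*$.

*Proof.* Assume $k\ge1$, since otherwise $Y=0$. Step 1 contributes $\sum_hb_h$ to $Y$. Step 3 contributes at most as much, because a hub is spent at most once. So $Y\le2\sum_hb_h$, and we may ignore hubs with $b_h=0$.

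Call a hub $h$ of level $i$ *outer* if $Md^*(h)>m^i/4$, and *inner* otherwise. An outer hub has $b_h<4mMd^*(h)$, so the outer hubs contribute at most $4mX$ to $\sum_hb_h$.

Fix $x\in F^*$ and consider the inner hubs with $x(h)=x$. Each of them has $b_h\le f(x)+Md(h,x)\le f(x)+b_h/4$, and so $b_h\le\frac43f(x)$.

Let $h_1,\dots,h_t$ be those of level $i$, in order of arrival. Suppose that some $h_u$ with $u<t$ was spent on a facility $z$ before $h_t$ arrived. Then

$$b_{h_t}\le Md(h_t,z)\le M\big(d(h_t,x)+d(x,h_u)+d(h_u,z)\big)\le\tfrac34m^i,$$

which contradicts the level of $h_t$. Thus $h_1,\dots,h_{t-1}$ all belong to $U(x,i)$ when $h_t$ arrives. Step 3 had terminated, so their values total at most $f(x)$. Level $i$ therefore contributes at most $\frac73f(x)$.

The hubs under consideration with $b_h\le f(x)/k$ contribute at most $f(x)$ together. The others have levels with $f(x)/(km)<m^i\le\frac43f(x)$, and there are at most $\log_mk+3$ such levels. Summing over $x\in F^*$ gives

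$$\sum_hb_h\le4mX+\Big(\tfrac73\log_mk+8\Big)O^*,$$

and the lemma follows. □

### 4.2 Analysis of the Online CFL Algorithm

The next two lemmas hold whatever rule is used to choose the hubs. The first concerns a single copy of the subroutine.

**Lemma 4.** $A\le(\log(k+1)+6)\,S^*+8X+9Y$.

*Proof.* Let $h_1,\dots,h_k$ be the hubs of $H$ in order. When $h_i$ arrives, the facilities $r,\sigma(h_1),\dots,\sigma(h_{i-1})$ are open. By the triangle inequality through $\sigma(h_i)$,

$$A\le M\sum_id(h_i,\sigma(h_i))+M\,\mathrm{greedy}(\sigma(h_1),\dots,\sigma(h_k)).$$

The first term is at most $Y$. For the second, apply (3) with $x_i=x(h_i)$ and $\kappa=k+1$. Since $d(\sigma(h_i),x_i)\le d^*(h_i)+d(h_i,\sigma(h_i))$, that term is at most $(\log(k+1)+6)S^*+8(X+Y)$. □

Let $H_{\rm all}$ be the sequence of all hubs, and let $R=\sum_{j\notin H_{\rm all}}\rho_j$.

**Lemma 5.** *$\mathrm{ALG}\le M\,\mathrm{greedy}(H_{\rm all})+2\sum Y+R$, where the sum is over all copies of the subroutine.*

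*Proof.* Attaching the hubs costs at most $M\,\mathrm{greedy}(H_{\rm all})$. Attaching $\sigma(h)$ costs at most $Md(h,\sigma(h))$, and each facility that is opened is virtual in some copy. So opening and attaching facilities costs at most $\sum Y$.

A hub pays at most $d(h,\sigma(h))$ for its own connection. Since $M\ge1$, these payments total at most $\sum Y$. Every other client $j$ pays $\rho_j$. □

We now fix a phase $\lambda$ of Algorithm 1. We write $X_\lambda,Y_\lambda,A_\lambda$ for the quantities of its copy of the subroutine, and $R_\lambda$ for its share of $R$. The phase has at most $M2^{\lambda^8}$ clients. Its groups are disjoint and have size $w\ge M/\lambda^5$. Hence its number $k$ of hubs satisfies $\log(k+1)=\mathrm O(\lambda^8)$.

**Lemma 6.** *We have $A_\lambda=\mathrm O(\lambda^8)Z^*$, $X_\lambda=\mathrm O(\lambda^5)Z^*$, and*

$$Y_\lambda=\mathrm O(\lambda^6)Z^*+\mathrm O(\lambda^8/\log\lambda)\,O^*.$$

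*Proof.* Every client $j$ in the group of a hub $h$ satisfies $d^*(h)\le d^*(j)+\delta\rho_h$. Average over the group, multiply by $M$, and sum over the hubs. This gives

$$X_\lambda\le\lambda^5C^*+A_\lambda/\lambda^3. \tag{5}$$

Lemma 3 with $m=\lambda$ gives

$$Y_\lambda\le8\lambda X_\lambda+\mathrm O(\lambda^8/\log\lambda)\,O^*. \tag{6}$$

Substituting (6) and then (5) into Lemma 4, we obtain

$$A_\lambda\le\mathrm O(\lambda^8)Z^*+80\lambda X_\lambda\le\mathrm O(\lambda^8)Z^*+\frac{80}{\lambda^2}A_\lambda .$$

Since $\lambda\ge16$, the last coefficient is less than $\frac12$, so $A_\lambda=\mathrm O(\lambda^8)Z^*$. The other two bounds now follow from (5) and (6). □

It remains to bound the connection cost of the clients that are not hubs.

**Lemma 7.** $R_\lambda=\mathrm O(\lambda^6)Z^*$.

*Proof.* A client $j$ in the group of $h$ has the same class as $h$, so $\rho_j<2\rho_h$. Since $w-1<M/\lambda^5$, the non-hub members of all groups contribute at most $2A_\lambda/\lambda^5=\mathrm O(\lambda^3)Z^*$.

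Every other non-hub client with $\rho_j>0$ is still in the pool at the end of the phase. Call such a client, of class $c$, *far* if $d^*(j)>\delta2^c/4$, and *near* otherwise. A far client has $\rho_j<8\lambda^3d^*(j)$, so the far clients contribute at most $8\lambda^3C^*$.

A near client has $2^c\le\rho_j\le d(j,r)\le2^c/4+\ell$, and thus $2^c\le2\ell$. The near clients with $\rho_j\le2^{-\lambda^8}\ell$ contribute at most $M\ell=S^*$ in total. The remaining near clients fall into at most $\lambda^8+3$ classes.

Fix one such class $c$. Take a closed walk of length $2\ell$ around $T^*$, and give each vertex of $T^*$ the position in $[0,2\ell]$ of its first visit. Cover $[0,2\ell]$ by at most $4\ell/(\delta2^c)+1$ intervals of length $\delta2^c/2$.

Near clients of class $c$ whose facilities $x(j)$ lie in the same interval are pairwise within distance $\delta2^c$. There are at most $w-1$ of them, since otherwise the last to arrive would have been promoted and removed from the pool. Hence the class contributes at most

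$$(w-1)\Big(\frac{4\ell}{\delta2^c}+1\Big)2^{c+1}\le\frac M{\lambda^5}\,(8\lambda^3\ell+4\ell)\le\frac{12S^*}{\lambda^2}.$$

Summing over the classes gives $\mathrm O(\lambda^6)S^*$. □

We can now prove the main result.

**Theorem 1.** *For every $M\ge1$, every input and every feasible offline solution, Algorithm 1 satisfies*

$$\mathrm{ALG}\le\tfrac12\min\{\log k^*,L\}\,S^*+\mathrm O\Big(\frac L{\log L}\Big)O^*+\mathrm O(L^{3/4})\,(O^*+C^*+S^*).$$

*In particular, it is $(\frac12L+\mathrm O(L^{3/4}))$-competitive.*

*Proof.* Let $\Lambda$ be the last phase. Then $\Lambda^8\ge L$, and either $\Lambda=16$ or $(\Lambda/2)^8<L$. Thus $\Lambda=\Theta(L^{1/8})$. The bounds in Lemmas 6 and 7 grow geometrically with the phase, so

$$\sum_\lambda X_\lambda=\mathrm O(L^{5/8})Z^*,\qquad 2\sum_\lambda Y_\lambda+R=\mathrm O(L^{3/4})Z^*+\mathrm O\Big(\frac L{\log L}\Big)O^*. \tag{7}$$

There are at most $\Lambda^5n/M$ hubs in all. Apply (4) once to the whole sequence $H_{\rm all}$, with the vertices $x(h)$ and $\kappa=\min\{k^*,|H_{\rm all}|+1\}$. We have $\log\kappa\le\min\{\log k^*,L\}+5\log\Lambda$ and $q_\kappa=\mathrm O(\log L)$. Therefore

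$$M\,\mathrm{greedy}(H_{\rm all})\le\Big(\tfrac12\min\{\log k^*,L\}+\mathrm O(\log L)\Big)S^*+\mathrm O(\log L)\sum_\lambda X_\lambda. \tag{8}$$

Lemma 5, (7) and (8) give the stated inequality.

For the competitive ratio, compare with an optimal solution. The coefficient $\mathrm O(L/\log L)$ of $O^*$ is at most $\frac12L+\mathrm O(1)$. So each of $O^*$, $C^*$ and $S^*$ has total coefficient at most $\frac12L+\mathrm O(L^{3/4})$. □

### 4.3 Analysis of a Sampling Variant and of the Special Case with $M=1$

When $n$ is known, sampling can replace the pool and the phases, and it gives a smaller second-order term. Set

$$q=\lceil\log L\rceil,\qquad K=\max\Big\{1,\frac L{2^{26}q}\Big\},\qquad p=\min\Big\{1,\frac KM\Big\}.$$

The *sampling algorithm* uses a single copy of $\mathrm{compFL}_m$ with $m=2^{20}$. It promotes each arriving client independently with probability $p$, and then assigns the client to a closest open facility.

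**Theorem 2.** *Given $n$, the sampling algorithm is $(\frac12L+\mathrm O(\log L))$-competitive against an oblivious adversary. When $M=1$, it is deterministic, does not need $n$, and has ratio $\frac12\log n+\mathrm O(\log\log(n+4))$.*

*Proof.* Compare with an optimal solution. We have $\mathbb E[X]\le KC^*$, and the number $k$ of hubs has $\mathbb E[k]\le Kn/M$. Since $1\le K\le L$, Jensen's inequality gives $\mathbb E[\log(k+1)]\le L+\log L$.

Apply Lemma 2 with the above $q$ and $\kappa=k+1$, and apply Lemma 3. Using $2^q\ge L$ and $10\log_m(k+1)=\frac12\log(k+1)$, we get

$$\mathbb E[M\,\mathrm{greedy}(H_{\rm all})]\le\Big(\tfrac12L+\mathrm O(q)\Big)S^*+(4q+4)KC^*, \tag{9}$$

$$2\,\mathbb E[Y]\le\Big(\tfrac12L+\mathrm O(q)\Big)O^*+2^{24}KC^*. \tag{10}$$

The value $\rho_j$ is independent of the coin of client $j$. Hence

$$\mathbb E[R]=\frac{1-p}p\,\mathbb E\Big[\sum_{h\in H_{\rm all}}\rho_h\Big]\le\frac{\mathbb E[A]}K,$$

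where the inequality holds because either $p=1$ or $p=K/M$. Lemma 4 and (10) give $\mathbb E[A]=\mathrm O(L)(S^*+O^*)+\mathrm O(K)C^*$. Since $L/K=\mathrm O(q)$, it follows that $\mathbb E[R]=\mathrm O(q)Z^*$.

The coefficients of $C^*$ in (9) and (10) total at most $2^{25}qK\le\frac12L+\mathrm O(q)$. Lemma 5 now yields $\mathbb E[\mathrm{ALG}]\le(\frac12L+\mathrm O(q))Z^*$.

If $M=1$, then $p=1$ for every $n$. The algorithm then promotes every client and uses neither $n$ nor random bits. □

## 5 The Lower Bound

We use the diamond graphs of Imase and Waxman [4] with two changes. The diamonds are wide, so that guessing does not help, and each requested point receives $\lceil M\rceil$ clients.

**Theorem 3.** *For all $n>M\ge1$, there is a metric space with zero opening costs on which every randomized algorithm for $n$ clients has competitive ratio at least $\frac12\log(n/M)$.*

*Proof.* Let $w=\lceil M\rceil$ and $t=\lfloor\log(n/w)\rfloor\ge0$. Since $w<2M$, we have

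$$\tau:=1+t/2>\tfrac12\log(n/M).$$

Let $b$ be a large integer. The graph $G_0$ is an edge $(r,v)$ of length 1. To obtain $G_i$, replace every edge of $G_{i-1}$ by $b$ internally disjoint paths, each with two edges of length $2^{-i}$. This preserves the distances between existing vertices. We use the metric of $G_t$, with a free facility at every vertex.

Let $Q_0=G_0$. Obtain the path $Q_i$ from $Q_{i-1}$ by choosing, independently and uniformly, one of the $b$ replacement paths of each edge. The input starts with a batch of $w$ clients at $v$. For $i=1,\dots,t$, it continues with a batch of $w$ clients at each of the $2^{i-1}$ new midpoints of $Q_i$, in order along the path. This uses $2^tw\le n$ clients, and the remaining ones are placed at $r$. Buying $Q_t$ shows that $0<\mathrm{OPT}\le M$.

Fix a deterministic algorithm. Suppose that a batch arrives at a point $x$ when $d(x,T)\ge\gamma$, and let $y$ be the open facility closest to $x$ at the end of the batch. The clients of the batch pay at least $Md(x,y)$. The edges bought during the batch join $y$ to the old tree, so they cost at least $M(\gamma-d(x,y))$. The batch therefore costs at least $M\gamma$. In particular, the first batch costs at least $M$, counting with it any purchases made beforehand.

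For a midpoint $x$ created in $G_i$, let $B_x$ consist of $x$ and all vertices later created inside its two edges. Every vertex outside $B_x$ is at distance at least $2^{-i}$ from $x$. Call the batch at $x$ *bad* if, when it starts, the algorithm has paid less than $M\tau$ and $T$ meets $B_x$.

If the algorithm has paid less than $M\tau$, then $T$ has fewer than $\tau2^t$ vertices besides $r$, because every edge has length at least $2^{-t}$. Given the earlier batches, $x$ is uniform among $b$ candidates, whose sets $B_x$ are disjoint and avoid $r$. So each batch is bad with probability at most $\tau2^t/b$, and some batch is bad with probability at most $\tau4^t/b$.

Suppose that no batch is bad. Then either the cost reaches $M\tau$ at some point, or every batch at a midpoint of $G_i$ costs at least $M2^{-i}$. In the second case the total is at least $M+\sum_{i=1}^t2^{i-1}M2^{-i}=M\tau$ as well.

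The expected cost is therefore at least $(1-\tau4^t/b)M\tau$. This exceeds $\frac12M\log(n/M)$ once $b$ is large enough in terms of $n$ and $M$. Averaging over the random bits of a randomized algorithm gives a fixed input on which its expected cost is at least $\frac12\log(n/M)\,\mathrm{OPT}$. □

## 6 Conclusion and Future Work

We showed that the competitive ratio of the OCFL is $(\frac12+o(1))\log(n/M)$ as $n/M\to\infty$, with or without randomization. The same analysis shows that the greedy algorithm for the OST has the optimal leading constant.

The second-order term remains open. For general $M$, we bound it by $\mathrm O(L^{3/4})$ deterministically, and by $\mathrm O(\log L)$ with randomization and knowledge of $n$. We do not know whether randomization is needed for the smaller bound, or whether the term can be made constant.
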